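# Semi-decentralized Zeroth-order Algorithms and Minimax Rates for the Equilibrium Price in Large Stochastic Generalized Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether the dual player of a stochastic generalized Nash game learns faster when the market is larger. We consider $N$ heterogeneous players who share a resource constraint in a strongly monotone aggregative game, each observing $T$ noisy values of an unknown cost. For Lipschitz marginal costs, we prove that the minimax error of the equilibrium price is of order $T^{-1/4}\min\{T,\log N\}^{-3/4}$, for all $N$ and $T$. Thus the data of the whole market are worth only $T\min\{T,\log N\}^3$ observations of a single cost. For marginal costs with $s$ derivatives, the data can be pooled almost without loss until $N$ reaches about $T^{s-1}$, and further gains are logarithmic. The upper bounds are attained by a semi-decentralized zeroth-order algorithm in which the players send randomized, nearly unbiased demand reports. Without aggregative structure, no number of players brings the error below order $T^{-1/4}$.**

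***Index Terms*—Stochastic generalized Nash equilibrium, dual player, aggregative games, zeroth-order algorithm, bias reduction, minimax rate.**

## I. Introduction

In generalized Nash equilibrium problems, the multiplier of a shared constraint is the price of a scarce resource. Semi-decentralized methods assign it to a dual player, who adjusts it according to aggregate demand. For the operator of a grid or a network, this price is often the quantity of interest.

When the players observe only noisy costs, the price has to be learned. Zou and Lygeros [1] combine averaged two-point gradient estimates with a regularized dual update. They prove convergence and examine by simulation how the method scales with the number of players. Their construction raises a question. Each primal player has $T$ observations, whereas the dual player responds to an average backed by $NT$ observations. How much of this information can reach the price? Averaging removes independent fluctuations, but it does not remove the bias of the players' estimates.

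Existing rates do not answer this question. For one strongly convex function whose gradient has $s$ derivatives, the optimal root-mean-square error of the minimizer is $T^{-\nu}$, where $\nu=s/(2s+2)$ [2], [3]. For $s=1$, this rate has been reached, up to logarithms, in strongly monotone games without coupling constraints [4], [5]. Polynomial rates under coupling constraints were obtained in [6], [7]. These results concern the primal strategies, and none gives an error that decreases with $N$.

The closest work is statistical, since the obstacle is a form of the incidental parameter problem [8]. Polynomial approximation and moment matching determine the minimax rates of nonsmooth functionals [9], [10], and higher-order bias reduction treats smooth ones [11]. For $N$ coins tossed $T$ times each, the population of biases can be learned with Wasserstein error $1/T$ or $(T\log N)^{-1/2}$, depending on the regime [12], [13]; see [14] for smooth populations. Each unit there has one directly observed parameter. Each unit here has an unknown function, queried adaptively and affected by all the other units. Nearly unbiased estimates of a minimizer are constructed in [15], but they use stochastic gradients and occasionally very long runs. In a game played $T$ times, neither is available.

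Here, we show that the price error in aggregative games is governed by $(N_{\rm eff}T)^{-\nu}$, where

$$N_{\rm eff}=\min\big\{N,\;T^{s-1}\min\{T,\log N\}^{s+2}\big\}.\tag{1}$$

For $s=1$, the smoothness assumed in [1], our bounds match up to constants for all $N$ and $T$. For $s\ge2$ they match up to constants when $N\ge T^{s-1+\gamma}$ with fixed $\gamma>0$, and up to an arbitrarily small power of $N$ otherwise. To our knowledge, these are the first minimax bounds for payoff-based learning of the multiplier as a function of the population size.

Section II formulates the problem. Section III presents the algorithm and the lower bounds, Section IV applies them to Cournot markets, and Section V concludes. The proofs are in the Appendix.

## II. Formulation of Game Model

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_p$ for the coordinate vectors, $\iota=\sqrt{-1}$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Fix integers $d,s\ge1$ and numbers $\tau>0$, $L\ge3\tau$, $D_1>0$ and $\eta\in(0,1/20]$. Positive constants $c,C,C_0,\dots$ depend only on these parameters, and never on $N$ or $T$. Throughout, $\nu=s/(2s+2)\in[1/4,1/2)$.

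### A. Stochastic Generalized Aggregative Game

Each of $N\ge2$ players chooses $u_i\in\mathbb R^d$, subject to the resource constraint $\sum_i u_i\le b$ of [1, Sec. IV]. Measuring strategies from $b/N$, we write it as $\bar u\le0$, where $\bar u=N^{-1}\sum_iu_i$. The expected cost of player $i$ is $c_i(u_i,\bar u)$, with $c_i$ unknown. The pseudo-gradient is $M_i(u)=G_i(u_i,\bar u)$, where

$$G_i(x,z)=\nabla_xc_i(x,z)+N^{-1}\nabla_zc_i(x,z).$$

**Assumption 1.** *The derivatives of $c_i:\mathbb R^{2d}\to\mathbb R$ of orders $1,\dots,s$ are $L$-Lipschitz, and $\|\nabla c_i(0,0)\|\le L$.*

**Assumption 2.** *The operator $M$ and all the maps $G_i(\cdot,z)$ are $\tau$-strongly monotone.*

**Assumption 3.** *When $u$ is played at time $t$, player $i$ observes $F_i(u_i,\bar u;\xi_{i,t})$, with mean $c_i(u_i,\bar u)$ and variance at most $D_1$. The $\xi_{i,t}$ are independent over $i$ and $t$.*

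The variational equilibrium $u^*$ exists and is unique [16, Theorem 2.3.3]. As the constraint is polyhedral, there is a multiplier $\lambda^*$ such that

$$M_i(u^*)+\lambda^*=0\quad\forall i,\qquad 0\le\lambda^*\perp\bar u^*\le0.\tag{2}$$

The first equation makes $\lambda^*$ unique. It is the equilibrium strategy of the dual player in [1], and we call it the *price*. As in [1], exploratory plays need not be feasible. We omit local constraints. The $u_i^*$ are bounded by a constant, so sufficiently large local sets would be inactive.

**Definition 1** (Minimax price error). *An algorithm chooses $T$ profiles sequentially and returns $\hat\lambda$. It may be randomized and may use the past observations of all players. Let*

$$\mathcal R_s(N,T)=\inf_{\text{algorithms}}\ \sup\ \|\hat\lambda-\lambda^*\|_{L^2},$$

*where the supremum is over all games and noises satisfying Assumptions 1–3.*

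### B. Equivalent Market-clearing Equation

The *response* $x_i(z,\lambda)$ is the unique zero of $G_i(\cdot,z)+\lambda$. As in the normal map formulation of complementarity problems [16], split $\zeta\in\mathbb R^d$ coordinatewise into $z=\min(\zeta,0)$ and $\lambda=\max(\zeta,0)$. Define

$$\Phi(\zeta)=z-\frac1N\sum_ix_i(z,\lambda),\qquad \zeta^*=\bar u^*+\lambda^*.$$

**Lemma II.1.** *There are constants $\kappa\ge1$ and $R$ such that $\|\zeta^*\|\le R$ and, for all $\zeta$,*

$$\kappa^{-1}\|\zeta-\zeta^*\|\le\|\Phi(\zeta)\|\le\kappa\|\zeta-\zeta^*\|.$$

*Moreover, $\|x_i(z,\lambda)\|\le C$ whenever $\|\zeta\|\le R$.*

*Proof.* See Appendix A. □

It therefore suffices to estimate the average response at a given $\zeta$. This can be done more accurately than estimating any one response.

## III. Semi-decentralized Zeroth-order Algorithm and Its Optimality

In Sections III-A and III-B, fix $\zeta$ with $\|\zeta\|\le R$ and write $x_i=x_i(z,\lambda)$.

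### A. Background: Probes at a prescribed aggregate

Split the players into two groups, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, which explore in turn. Before each play, the coordinator receives the sum of the explorers' strategies. It then gives the other group the common strategy that makes $\bar u$ equal to a prescribed value. Hence all explorers can query $c_i(x,z')$ at once, at privately chosen points $x$ and a common $z'$.

Following [2], choose weights with $\sum_{r=0}^sw_rP(r)=P'(0)$ for all polynomials $P$ of degree at most $s$. Let $\mathsf D^x_\sigma c_i(x,z)$ have coordinates $\sigma^{-1}\sum_rw_rc_i(x+r\sigma\mathbf e_p,z)$, and define $\mathsf D^z_\sigma$ likewise. For $s=1$ these are two-point differences. Given a batch size $q\ge1$, put

$$\sigma=q^{-1/(2s+2)},\qquad W=\sigma^s=q^{-\nu},$$

$$\Gamma^j(x)=\mathsf D^x_{2^{-j}\sigma}c_i(x,z)+N^{-1}\mathsf D^z_\sigma c_i(x,z)+\lambda,\qquad \Gamma=\lim_{j\to\infty}\Gamma^j.$$

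A *probe* $g^j(x)$ of level $j\ge0$ replaces each cost value in $\Gamma^j(x)$ by the mean of $q$ fresh observations, as in the averaging process of [1]. Taylor's formula and the identity $1/(q\sigma^2)=W^2$ give, uniformly in $x$,

$$\|\Gamma^j-\Gamma\|\le CW2^{-sj},\qquad \|\Gamma-G_i(\cdot,z)-\lambda\|\le \frac{CW}N,\qquad \|g^j-\Gamma^j\|_{L^2}\le CW2^j.\tag{3}$$

A probe takes $2d(s+1)q$ plays. Its sequence of aggregates does not depend on $x$ or $j$, so the explorers can also choose their levels privately.

### B. Primal updates: Debiased reports

Given integers $K,q\ge1$, player $i$ builds a report in three steps.

*Step 1: Localization.* Let $h=\tau/(4L^2)$ and $\rho=(1-\tau^2/(4L^2))^{1/2}$. Starting from $0$, iterate $x\leftarrow x-hg^0(x)$ with batch sizes $\lceil q\rho^t\rceil$ and their corresponding radii, for $t=\lfloor\log q/\log(1/\rho)\rfloor,\dots,1,0$. Following the median device of [17], let $\hat x$ be the coordinatewise median of $4K+3$ independent runs.

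**Lemma III.1.** *Step 1 takes at most $CKq$ plays. For a constant $C_1$, the event $\Omega=\{\|\hat x-x_i\|\le C_1W\}$ satisfies*

$$\mathbb P(\Omega^c)\le e^{-4K},\qquad \mathbb E\big[\|\hat x-x_i\|^2\mathbf 1_{\Omega^c}\big]\le CW^2e^{-4K}.$$

*Proof.* See Appendix B. □

*Step 2: Representing the response by exponentials.* As in Kac's counting formula [18], the zero of a diffeomorphism $V$ is close to $\int yH(V(y))\det DV(y)\,dy$ when $H$ is close to a Dirac mass. We use a band-limited $H$.

Let $H_0$ have a smooth, even Fourier transform with values in $[0,1]$, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$. Set

$$H(v)=K^dH_0(Kv)\prod_{p=1}^d\Big(\frac{\sin v_p}{v_p}\Big)^K,\qquad \hat H(\omega)=\int H(v)e^{-\iota\omega^\top v}dv.$$

Let $\varphi$ be smooth and supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,s-1$. For $s=1$, take $\varphi\ge0$.

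For constants $c_0$ and $A$, put $\beta=c_0W/K$. The player independently draws:

- $y$, uniform in the ball $\mathcal B_A\subset\mathbb R^d$ of radius $A$;
- $\omega$, uniform in $[-4K,4K]^d$;
- a $d\times d$ matrix $U$ with independent entries uniform on the complex unit circle.

For $t$ uniform in $[-1,1]^d$, define

$$x_t=\hat x+Wy+\beta t,\qquad \Xi(t)=2^d\Big(\frac{\iota\varphi(t)\omega}{W}-\frac{U\nabla\varphi(t)}{\beta}\Big),$$

$$\mu=\mathbb E_t[\Xi(t)^\top\Gamma(x_t)],\qquad \Theta={\rm vol}(\mathcal B_A)\,(4K/\pi)^d\,\hat H(\omega)\,\overline{\det U}\;y.$$

**Lemma III.2.** *There are constants $c_0$, $A$ and $N_0\ge3$ such that, for $N\ge N_0$ and on $\Omega$, we have ${\rm Re}\,\mu\le C$, $\|\Theta\|\le CK^d$, and*

$$\big\|\hat x+W\,\mathbb E_{y,\omega,U}[\Theta e^\mu]-x_i\big\|\le C\big((W/K)^s+W/N+We^{-K}\big).$$

*Proof.* See Appendix C. □

*Step 3: Estimating $e^\mu$.* For a base level $j_0$, let

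$$Z_{j_0}=\Xi(t)^\top g^{j_0}(x_t),\qquad Z_j=\Xi(t)^\top\big(g^j(x_t)-g^{j-1}(x_t)\big)\quad(j>j_0).$$

Condition on $(\hat x,y,\omega,U)$. Independent copies $Z_{j,l}$ are then obtained from fresh $t$ and fresh probes. We have $\|\Xi\|\le CK/W$, and on $\Omega$ we have $\|\Gamma(x_t)\|\le CW$. By (3), the means $\mu_j=\mathbb EZ_j$ sum to $\mu$. In the setting of Lemma III.2 there is therefore a constant $B\ge1$, independent of $j_0$, such that

$${\rm Re}\,\mu\le B,\qquad \mathbb E|Z_j|^2\le BK^24^j\ \ (j\ge j_0),\qquad|\mu_j|\le BK2^{-sj}\ \ (j>j_0).\tag{4}$$

Fix $j_0$ so that $B\sum_{j\ge j_0}2^{-\eta j}\le\eta$. Draw independent Poisson variables $P_j$ with means $m_{j_0}=8^{j_0}K$ and $m_j=2^{-\eta j}K$ for $j>j_0$. Define $J$ by $2^J=e^{K/(2s+2)}$, and let $S=S_0S_1$, where

$$S_0=\prod_{l=1}^{P_{j_0}}\Big(1+\frac{Z_{j_0,l}}{m_{j_0}}\Big),\qquad S_1=\mathbf 1\Big\{\sum_{j>j_0}jP_j\le J\Big\}\prod_{j>j_0}\Big(e^{m_j}\prod_{l=1}^{P_j}\frac{Z_{j,l}}{m_j}\Big).$$

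Both factors are Poisson estimators [19]. The cutoff on the total level is in the spirit of multi-index Monte Carlo [20].

**Lemma III.3.** *Under (4),*

$$|\mathbb ES-e^\mu|\le Ce^{(-\nu+3\eta)K},\qquad \mathbb E|S|^2\le Ce^{(1-2\nu+6\eta)K}.$$

*Proof.* See Appendix D. □

Let $P=\sum_jP_j$, $C_2=2\cdot8^{j_0}+5$ and $Y={\rm Re}(\Theta S)$. The player reports

$$X_i=\hat x+WY\,\mathbf 1\{P\le C_2K,\ \|Y\|\le e^{2K}\}.\tag{5}$$

If $P>C_2K$, the probes of Step 3 are skipped. The two groups together thus always finish within a fixed schedule of $C_0Kq$ plays, for a constant $C_0\ge1$. Given a budget of $n$ plays, choose

$$K=\lfloor\min\{\log N,\ n/C_0\}\rfloor,\qquad q=\lfloor n/(C_0K)\rfloor.$$

There are two exceptions. If $n<C_0$, the report is $0$. If $n\ge C_0$ and $N<N_0$, we take $K=1$ and the report is $\hat x$.

**Lemma III.4.** *The estimate $\hat\Phi_n(\zeta)=z-N^{-1}\sum_iX_i$ uses at most $n$ plays and satisfies $\|\hat\Phi_n(\zeta)-\Phi(\zeta)\|_{L^2}\le C\varepsilon(n)$, where*

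$$\varepsilon(n)=\big(n^s\min\{n,\log N\}^{s+2}\big)^{-\nu}+N^{4\eta}(Nn)^{-\nu}.$$

*Proof.* See Appendix E. □

A single report can be a much worse estimate of $x_i$ than $\hat x$ is. It trades bias for variance, and the population average removes the variance.

### C. Dual updates: Local search

The dual player relies only on Lemma II.1, so $\Phi$ need not be monotone. Let $\mathcal V$ be a finite $\vartheta$-net of the unit ball of $\mathbb R^d$, with $\vartheta=2^{-s-1}\kappa^{-4}$, and let $\Pi$ be the projection onto $\mathcal B_R$. At each stage, the dual player scales this net by the estimated residual and moves to its best point.

### D. ZO Algorithm and minimax rates

**Algorithm 1** Debiased price learning

> Initialize $\zeta_0=0$.
>
> **for** $k=0,1,\dots$, until the $T$ plays are exhausted, **do**
>
> 1. Collect the reports (5) and set $r_k=\kappa\|\hat\Phi_{2^k}(\zeta_k)\|$.
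> 2. Compute a fresh estimate $\hat\Phi_{2^k}$ at each candidate $\Pi(\zeta_k+r_kv)$, $v\in\mathcal V$.
> 3. Let $\zeta_{k+1}$ be a candidate whose estimate has the smallest norm.
>
> **return** $\hat\lambda=\max(\zeta_k,0)$ for the last iterate computed.

The coordinator receives only sums of strategies and sums of reports. No cost value is communicated.

**Theorem III.1.** *Under Assumptions 1–3, Algorithm 1 satisfies $\|\hat\lambda-\lambda^*\|_{L^2}\le C\varepsilon(T)$ for all $N\ge2$ and $T\ge1$.*

*Proof.* See Appendix F. □

**Theorem III.2.** *For all $N\ge2$ and $T\ge1$, $\mathcal R_s(N,T)\ge c\,(N_{\rm eff}T)^{-\nu}$, with $N_{\rm eff}$ given by (1).*

*Proof.* See Appendix G. □

**Corollary III.1.** *For all $N\ge2$ and $T\ge1$,*

$$\mathcal R_1(N,T)\asymp T^{-1/4}\min\{T,\log N\}^{-3/4}.$$

*For $s\ge2$, $\mathcal R_s(N,T)$ lies between $c(N_{\rm eff}T)^{-\nu}$ and $CN^{4\eta}(N_{\rm eff}T)^{-\nu}$. If $N\ge T^{s-1+\gamma}$ with $\gamma>0$, the factor $N^{4\eta}$ can be removed, and $C$ then depends on $\gamma$.*

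*Proof.* The second term of $\varepsilon(T)$ is at most a constant times the first whenever $N^{1-4\eta/\nu}\ge cT^{s-1}(\log N)^{s+2}$. This always holds for $s=1$. For $N\ge T^{s-1+\gamma}$, it holds once $\eta$ is small enough. Now combine the two theorems. □

The rate has a simple interpretation. Write $\ell=\min\{T,\log N\}$. A player can locate its response within a window of width $W\asymp(\ell/T)^\nu$, with failure probability $e^{-\ell}$. Inside this window the population reveals about $\ell$ moments, which resolve features of width $W/\ell$. At that width, a response curve with $s$ derivatives can hide an oscillation of height $(W/\ell)^s$.

Under the assumptions of [1] alone, even the logarithmic gain is impossible.

**Theorem III.3.** *Consider games with the constraint $\bar u\le0$ and general smooth costs $f_i(u)$, whose pseudo-gradient is $\tau$-strongly monotone and $3\tau$-Lipschitz. Let the costs be observed with independent Gaussian noise of variance $D_1$. For all $N\ge2$ and $T\ge1$, every algorithm has $\|\hat\lambda-\lambda^*\|_{L^2}\ge cT^{-1/4}$ on some potential game of this class.*

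*Proof.* See Appendix H. □

## IV. Application Scenarios

Consider the Cournot market of [1] with heterogeneous firms,

$$c_i(x,z)=k_i(x)-(p_0-Qz)^\top x.$$

The production costs $k_i$ are unknown and $\tau$-strongly convex. The vector $p_0$ and the matrix $Q$ are also unknown, with $Q+Q^\top\succeq0$. Assumption 2 then holds, even when $Q$ is not symmetric and the game has no potential. The games in Appendix G have this form with $Q=0$. Under Assumptions 1 and 3, both our upper and lower bounds therefore apply to this class.

*Case 1: Lipschitz marginal costs, $N\le e^T$.* The optimal price error is of order $(T\log^3N)^{-1/4}$. Squaring the number of firms has the same effect on this expression as multiplying the number of plays by eight.

*Case 2: Very large markets, $N\ge e^T$.* The error is of order $T^{-s}$. For fixed $T$, the price cannot be learned consistently as $N\to\infty$.

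*Case 3: Smoother marginal costs, $s=2$.* For $N\le T$, the error is the pooled rate $(NT)^{-1/3}$, up to an arbitrarily small power of $N$. For $T^{1+\gamma}\le N\le e^T$, it is of order $T^{-2/3}(\log N)^{-4/3}$. A large market thus roughly squares the single-firm error $T^{-1/3}$.

## V. Conclusions and Future Work

We determined how much the dual player can gain from a large population. With Lipschitz marginal costs, $N$ heterogeneous players in an aggregative game are worth $\min\{T,\log N\}^3$ copies of one player. Each further derivative multiplies this number by about $T$, up to the limit $N$. A semi-decentralized scheme attains these rates, and in general strongly monotone games the gain disappears.

The factor $N^{4\eta}$ for $s\ge2$ and small populations remains to be removed. Active local constraints and correlated noise are not covered, and a known noise law may allow better rates when $N>e^T$. The constants of Algorithm 1 are large and grow at least exponentially with $d$. It establishes attainability, and a practical version is left for future work.

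## Appendix

Dividing all costs by $\tau$, we assume $\tau=1$.

### A. Proof of Lemma II.1

Each $G_i$ is $2L$-Lipschitz, and $\|G_i(0,0)\|\le2L$. Strong monotonicity gives $\|x_i(0,0)\|\le2L$ and

$$\|x_i(z,\lambda)-x_i(z',\lambda')\|\le2L\|z-z'\|+\|\lambda-\lambda'\|.$$

Thus $\Phi$ is $C$-Lipschitz, and the responses are bounded for bounded $\zeta$. By (2), $\Phi(\zeta^*)=0$, which proves the upper bound.

For the lower bound, write $\Phi=\Phi(\zeta)$, $u_i=x_i(z,\lambda)$ and $\Delta^2=N^{-1}\sum_i\|u_i-u_i^*\|^2$. Then $\bar u=z-\Phi$, and

$$M_i(u)-M_i(u^*)=\varrho_i-(\lambda-\lambda^*),\qquad \varrho_i=G_i(u_i,\bar u)-G_i(u_i,z),\qquad\|\varrho_i\|\le2L\|\Phi\|.$$

Averaging over $i$ gives $\|\lambda-\lambda^*\|\le2L\|\Phi\|+4L\Delta$. Complementarity gives $\langle\lambda-\lambda^*,z-\bar u^*\rangle\ge0$. Strong monotonicity of $M$ now yields

$$\Delta^2\le2L\|\Phi\|\Delta-\langle\lambda-\lambda^*,z-\Phi-\bar u^*\rangle\le6L\|\Phi\|\Delta+2L\|\Phi\|^2.$$

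Hence $\Delta\le C\|\Phi\|$. Since $\|z-\bar u^*\|\le\|\Phi\|+\Delta$, we obtain $\|\zeta-\zeta^*\|\le C\|\Phi\|$. Taking $\zeta=0$ bounds $\zeta^*$. □

### B. Proof of Lemma III.1

The batch sizes of one run sum to at most $Cq$. The map $x\mapsto x-h(G_i(x,z)+\lambda)$ is a $\rho$-contraction with fixed point $x_i$. By (3), one run has $L^2$ error at most

$$\frac Cq+C\sum_{t\ge0}\rho^t(q\rho^t)^{-\nu}\le CW.$$

Let $m=4K+3$. If $\|\hat x-x_i\|>rW$, at least $m/2$ runs have error above $rW/\sqrt d$. Chebyshev's inequality and a union bound over subsets of runs give

$$\mathbb P(\|\hat x-x_i\|>rW)\le(C'/r)^m\qquad\text{for }r\ge C'.$$

Take $C_1=eC'$ and integrate this tail. □

### C. Proof of Lemma III.2

*Regularity.* Since $\sum_rw_r=0$, coordinate $p$ of $\mathsf D_\sigma^zc_i(x,z)$ equals

$$\sum_rw_r\int_0^r\partial_{z_p}c_i(x,z+v\sigma\mathbf e_p)\,dv.$$

So the derivatives of $\Gamma$ of orders $0,\dots,s-1$ are $C$-Lipschitz, and $\Gamma-G_i(\cdot,z)$ is $(C/N)$-Lipschitz. Choose $N_0$ so that $\Gamma$ is $\frac12$-strongly monotone for $N\ge N_0$.

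Let $\Gamma_\beta(x)=\int\varphi(t)\Gamma(x+\beta t)\,dt$. This map is smooth, its derivatives of orders $1,\dots,s$ are bounded by $C$, and $\|\Gamma_\beta-\Gamma\|\le C\beta^s$. It is also $\frac14$-strongly monotone. For $s=1$, this follows from $\varphi\ge0$. For $s\ge2$, it follows from $\|D\Gamma_\beta-D\Gamma\|\le C\beta\le Cc_0$, with $c_0$ small.

Consequently, $\Gamma_\beta$ is a diffeomorphism of $\mathbb R^d$ with positive Jacobian determinant. The derivatives of its inverse of orders $1,\dots,s$ are bounded by $C$. By (3), its zero $x^\circ$ satisfies

$$\|x^\circ-x_i\|\le\|G_i(x^\circ,z)+\lambda\|\le C\big((W/K)^s+W/N\big).\tag{6}$$

Put $V(y)=\Gamma_\beta(\hat x+Wy)/W$ and $y^\circ=V^{-1}(0)=(x^\circ-\hat x)/W$. Then $\|DV\|\le C$ and $\|D^sV^{-1}\|\le CW^{s-1}$. On $\Omega$ we have $\|y^\circ\|\le C_3$, and we choose $A=C_3+4e\sqrt d$.

*The integral.* The product in the definition of $H$ is the characteristic function of a probability law on $[-K,K]^d$. Hence $\hat H$ takes values in $[0,1]$, equals $1$ on $[-K,K]^d$, and vanishes outside $[-4K,4K]^d$. In particular $\|\Theta\|\le CK^d$, $\int H=1$, and all higher moments of $H$ vanish. Also $\int\|v\|^s|H(v)|\,dv\le CK^{-s}$.

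A change of variables, followed by a Taylor expansion of $V^{-1}$ to order $s-1$, gives

$$\int_{\mathbb R^d}yH(V(y))\det DV(y)\,dy=\int V^{-1}(v)H(v)\,dv=y^\circ+O(W^{s-1}K^{-s}).$$

If $\|y\|>A$, some coordinate of $v=V(y)$ has modulus at least $e$, so $|H(v)|\le e^{-K}K^d|H_0(Kv)|$. Since $\|V^{-1}(v)\|\le C_3+4\|v\|$, such $y$ contribute $O(e^{-K})$. Therefore

$$I:=\int_{\mathcal B_A}yH(V(y))\det DV(y)\,dy=y^\circ+O(W^{s-1}K^{-s}+e^{-K}).\tag{7}$$

*The exponential.* Integration by parts in $t$ shows that

$$\mu=\iota\,\omega^\top V(y)+\sum_{p,p'}U_{pp'}\,\partial_{p'}V_p(y),$$

so ${\rm Re}\,\mu\le C$. For $w$ uniform on the unit circle, $\mathbb Ee^{aw}=1$ and $\mathbb E[\bar we^{aw}]=a$. Expanding $\overline{\det U}$ over permutations thus gives

$$\mathbb E_U\big[\overline{\det U}\,e^\mu\big]=e^{\iota\omega^\top V(y)}\det DV(y).$$

By Fourier inversion, $\mathbb E[\Theta e^\mu]=I$. Combine this with (6) and (7). □

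### D. Proof of Lemma III.3

By (4) and the choice of $j_0$, we have ${\rm Re}\,\mu_{j_0}\le B+\eta K$ and $\mathbb E|Z_{j_0}|^2/m_{j_0}\le\eta K$. The Poisson generating function gives

$$\mathbb ES_0=e^{\mu_{j_0}},\qquad \mathbb E|S_0|^2=\exp\Big(2\,{\rm Re}\,\mu_{j_0}+\frac{\mathbb E|Z_{j_0}|^2}{m_{j_0}}\Big)\le e^{2B+3\eta K}.$$

Below, $j$ ranges over $j>j_0$. Let $\mathbf p=(p_j)$ range over finitely supported sequences of nonnegative integers, and write $[\mathbf p]=\sum_jjp_j$. Then

$$\mathbb ES_1=\sum_{[\mathbf p]\le J}\prod_j\frac{\mu_j^{p_j}}{p_j!},\qquad \mathbb E|S_1|^2=e^{\sum_jm_j}\sum_{[\mathbf p]\le J}\prod_j\frac{(\mathbb E|Z_j|^2/m_j)^{p_j}}{p_j!}.$$

Without the restriction on $[\mathbf p]$, the first sum equals $\exp(\sum_j\mu_j)$. Using $\mathbf 1\{[\mathbf p]>J\}\le2^{(s-\eta)([\mathbf p]-J)}$, we obtain

$$\big|\mathbb ES_1-e^{\sum_j\mu_j}\big|\le2^{-(s-\eta)J}\exp\Big(\sum_j2^{(s-\eta)j}|\mu_j|\Big)\le e^{(-\nu+2\eta)K}.$$

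In the second sum, use $\mathbf 1\{[\mathbf p]\le J\}\le2^{(2+2\eta)(J-[\mathbf p])}$ and $\mathbb E|Z_j|^2/m_j\le BK2^{(2+\eta)j}$. Since $1/(s+1)=1-2\nu$,

$$\mathbb E|S_1|^2\le2^{(2+2\eta)J}\exp\Big((1+B)K\sum_j2^{-\eta j}\Big)\le e^{(1-2\nu+3\eta)K}.$$

Both claims follow from the independence of $S_0$ and $S_1$. □

### E. Proof of Lemma III.4

If $n<C_0$, the error is at most $C$, while $\varepsilon(n)\ge n^{-s}\ge c$. If $n\ge C_0$ and $N<N_0$, Lemma III.1 bounds the error by $Cn^{-\nu}\le C\varepsilon(n)$. Assume now that neither exception applies.

For the analysis, define $Y$ also when $P>C_2K$, as if all probes had been made. Condition on $\hat x$, on the event $\Omega$. By Lemmas III.2 and III.3, and because $6\eta<2\nu$,

$$\|\mathbb EY-I\|\le CK^de^{(-\nu+3\eta)K},\qquad \mathbb E\|Y\|^2\le CK^{2d}e^{(1-2\nu+6\eta)K}\le Ce^K.$$

The variable $P$ is Poisson with mean at most $(8^{j_0}+1)K$. Markov's inequality for $e^P$ gives $\mathbb P(P>C_2K)\le e^{-3K}$. The indicator in (5) therefore changes $\mathbb EY$ by at most

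$$(Ce^Ke^{-3K})^{1/2}+Ce^Ke^{-2K}\le Ce^{-K}.$$

On $\Omega^c$, we have $\|X_i-x_i\|\le\|\hat x-x_i\|+We^{2K}$. By Lemma III.1, this event contributes at most $CW^2$ to the second moment and $CWe^{-2K}$ to the bias. As $N\ge e^K$, we conclude that

$$\|\mathbb EX_i-x_i\|\le C\big((W/K)^s+WK^de^{(-\nu+3\eta)K}\big),$$

$$N^{-1}\,\mathbb E\|X_i-x_i\|^2\le CW^2K^{2d}e^{(-2\nu+6\eta)K}.$$

The schedule of aggregates is deterministic, and each report uses only its player's noise and random draws. The reports are therefore independent. Using $W\le C(K/n)^\nu$ and $s(1-\nu)=\nu(s+2)$, we obtain

$$\|\hat\Phi_n(\zeta)-\Phi(\zeta)\|_{L^2}\le C(n^sK^{s+2})^{-\nu}+Cn^{-\nu}e^{(-\nu+4\eta)K}.$$

The first term is at most $C\varepsilon(n)$, because $K\ge c\min\{n,\log N\}$. If $K=\lfloor\log N\rfloor$, the second term is at most $CN^{4\eta}(Nn)^{-\nu}$. Otherwise $K=\lfloor n/C_0\rfloor$, and since $\nu-4\eta\ge1/20$, the second term is at most $Cn^{-s}\le C\varepsilon(n)$. □

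### F. Proof of Theorem III.1

Let $\Delta_k=\|\zeta_k-\zeta^*\|$, and let $E_k$ be the largest error among the $|\mathcal V|+1$ estimates of stage $k$. Each estimate uses fresh plays, so Lemma III.4 gives $\|E_k\|_{L^2}\le C\varepsilon(2^k)$. By Lemma II.1,

$$\Delta_k-\kappa E_k\le r_k\le\kappa^2\Delta_k+\kappa E_k.$$

Since $\zeta^*\in\mathcal B_R$, some candidate lies within $\vartheta r_k+\kappa E_k\le\vartheta\kappa^2\Delta_k+2\kappa E_k$ of $\zeta^*$. The value of $\|\Phi\|$ at $\zeta_{k+1}$ exceeds its value at this candidate by at most $2E_k$. Applying Lemma II.1 again,

$$\Delta_{k+1}\le\vartheta\kappa^4\Delta_k+4\kappa^3E_k=2^{-s-1}\Delta_k+4\kappa^3E_k.$$

The function $\varepsilon$ is decreasing, with $\varepsilon(1)\ge1$ and $\varepsilon(n)\le2^s\varepsilon(2n)$. Since $\Delta_0\le R$, induction gives $\|\Delta_k\|_{L^2}\le C\varepsilon(2^k)$.

Stage $k$ takes a deterministic number of plays, at most $(|\mathcal V|+1)2^k$. The last iterate thus has $2^k\ge cT$. Finally, $\|\hat\lambda-\lambda^*\|\le\Delta_k$. □

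### G. Proof of Theorem III.2

We use two priors with matching moments, as in [9], [10], [13]. It suffices to treat $d=1$, since we can add the squares of the other coordinates to each cost.

*The games.* Fix a smooth, compactly supported $\psi$ with $|\psi|\le2$ and $\psi(v)=v$ on $[-1,1]$. Let $a>0$ be a small constant. For $\delta\in(0,1]$ and an integer $m\ge1$, put $W=a\delta^s$ and $\beta=W/m$. Let $g$ be the inverse of

$$\mathsf h(y)=y/2+a\beta^s\cos(\pi y/\beta).$$

For $\theta_i\in[-1,1]$, define

$$c_i(x,z)=c^0(x)-\theta_iW\delta\,\psi(x/\delta),\qquad c^0(x)=\int_0^x(g(v)-1)\,dv.$$

We have $\mathsf h'=1/2+O(a)$ and $\mathsf h^{(k)}=O(a)$ for $2\le k\le s$. Hence $G_i(0)=-1+O(a)$, $G_i'=2+O(a)$, and $G_i^{(k)}=O(a)$ for $2\le k\le s$. For small $a$, Assumptions 1 and 2 hold. Also $|\mathsf h(\theta_iW)|\le\delta$, so the response at price $1$ is exactly $\mathsf h(\theta_iW)$. All of this remains true if the cosine term is deleted.

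The mean response decreases in $\lambda$ with slope at most $1$ in modulus. If it equals $\Delta\in(0,1]$ at price $1$, then $\lambda^*\ge1+\Delta$. If it equals $-\Delta$, then $\lambda^*\le1-\Delta$. Suppose two priors produce these two values, and their laws of observations are within total variation $1/2$. Any estimate then errs by at least $\Delta$ with probability at least $1/4$ under one of them. Hence

$$\mathcal R_s(N,T)\ge\Delta/2.\tag{8}$$

*The noise.* Put $\alpha=2W\delta/\sqrt{D_1}$, which is at most $1/2$ for small $a$. A player who plays $x$ observes $c^0(x)+\sqrt{D_1}\,Y_{i,t}Y'_{i,t}$. Here $Y_{i,t}$ and $Y'_{i,t}$ are independent signs with means $\alpha\theta_i$ and $-\psi(x/\delta)/2$. Assumption 3 holds.

The law of $Y'_{i,t}$ does not involve $\theta$, and the law of $Y_{i,t}$ does not involve $x$. Every adaptive algorithm can therefore be simulated from the $NT$ coins $Y_{i,t}$. It suffices to bound the total variation between the laws of these coins.

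*First bound.* Delete the cosine term and take $\delta^{2s+2}=1/(NT)$. Let either all $\theta_i=1$ or all $\theta_i=-1$. The Kullback–Leibler divergence is at most $CNT\alpha^2\le Ca^2$. By Pinsker's inequality, (8) applies with $\Delta=W/2$ for small $a$. Thus $\mathcal R_s(N,T)\ge c(NT)^{-\nu}$.

*Second bound.* Keep the cosine term and take

$$m=1+\min\{2T,\lceil\log N\rceil\},\qquad\delta^{2s+2}=\frac{m-1}{2T}.$$

For $0\le j\le m$, let $\pi_+$ give mass $2^{1-m}\binom mj$ to $j/m$ when $j$ is even, and let $\pi_-$ do so when $j$ is odd. Their moments of orders $k<m$ agree, since $\sum_j(-1)^j\binom mjj^k=0$.

Group the players in pairs. Give each pair the parameters $(\theta,-\theta)$, with $\theta$ drawn independently from $\pi_\pm$. A leftover player receives the noiseless cost $x^2-x$, whose response at price $1$ is zero. The total response of a pair at price $1$ is

$$\mathsf h(\theta W)+\mathsf h(-\theta W)=2a\beta^s\cos(\pi j)=\pm2a\beta^s.$$

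The mean response is therefore exactly $\pm\Delta$, with $\Delta\ge a\beta^s/2$.

After a change of signs, a pair provides $2T$ coins of mean $\alpha\theta$. Their density with respect to fair coins is $p_\pm=\mathbb E_{\pi_\pm}\prod_{t=1}^{2T}(1+\alpha\theta Y_t)$. By Parseval's identity on the cube, for small $a$,

$$\|p_+-p_-\|_{L^2}^2\le\sum_{k=m}^{2T}\binom{2T}{k}\alpha^{2k}\le\sum_{k=m}^{2T}\Big(\frac{4ea^2}{D_1}\Big)^k\le2e^{-2m}.$$

If $m=2T+1$, the sum is empty. Otherwise, the total variation for one pair is at most $e^{-m}\le1/N$. In both cases, the total variation for all pairs together is at most $1/2$. As $m\asymp\min\{T,\log N\}$, (8) gives

$$\mathcal R_s(N,T)\ge c\,(m/T)^{\nu s}m^{-s}\ge c\big(T^s\min\{T,\log N\}^{s+2}\big)^{-\nu}.$$

The larger of the two bounds is $c(N_{\rm eff}T)^{-\nu}$. □

### H. Proof of Theorem III.3

Again take $d=1$, with $\psi$ as above and $a$ small. Let $\delta=T^{-1/4}$ and $W=a\delta$. Give the pairs the parameters $(\theta,-\theta)$ with independent fair signs $\theta$, and give a leftover player the parameter $0$. The costs

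$$f_i^0(u)=u_i^2-u_i-\theta_iW\delta\,\psi(u_i/\delta)$$

have equilibrium $u^\theta=(W\theta_i/2)_i$ and price $1$.

Let $r=W\sqrt N/8$. Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define $f_i^\pm=f_i^0\pm\Psi$, where

$$\Psi(u)=aW\,\chi\big(\|u-u^\theta\|^2/r^2\big)\sum_i(u_i-u_i^\theta).$$

Then $\|\nabla^2\Psi\|\le CaW\sqrt N/r\le Ca$ and $|\Psi|\le aW^2N/8$. For small $a$, these are potential games in the stated class. Since $\partial_i\Psi(u^\theta)=aW$ for all $i$, the equilibrium is still $u^\theta$, and the price is $1\mp aW$.

Let $\mathbb P_\pm$ and $\mathbb P_0$ be the joint laws of the parameters and the history under $f^\pm$ and $f^0$. Let $\mathbb Q$ be the corresponding law when the observations come from the costs $u_i^2-u_i$. Each observation has conditional means under $\mathbb P_0$ and $\mathbb Q$ that differ by at most $2W\delta$. Successive conditioning gives

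$$\mathbb E_{\mathbb Q}\big[(d\mathbb P_0/d\mathbb Q)^2\big]\le\exp(4NTW^2\delta^2/D_1)=\exp(4a^2N/D_1).$$

Under $\mathbb Q$, the profile $u(t)$ played at time $t$ is independent of the parameters. If $\|u(t)-u^\theta\|<r$, then fewer than $N/16\le\lfloor N/2\rfloor/4$ of the first members of the pairs have $\theta_iu_i(t)\le0$. By Hoeffding's inequality, this has $\mathbb Q$-probability at most $e^{-N/24}$. By the Cauchy–Schwarz inequality, its $\mathbb P_0$-probability is at most $e^{-N/96}$ for small $a$.

As $\Psi$ vanishes outside this ball and $TW^4=a^4$,

$${\rm KL}(\mathbb P_0\|\mathbb P_\pm)=\frac{N}{2D_1}\sum_{t=1}^T\mathbb E_0\Psi(u(t))^2\le\frac{a^6N^3e^{-N/96}}{128D_1}.$$

For small $a$, this is at most $1/8$ for every $N$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within total variation $1/2$. The argument for (8) gives an error of at least $aW/2=cT^{-1/4}$. □
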